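# Approximation Limits for Joint Caching and Recommendation when Acceptance and Value Differ

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache that lacks a requested content can still serve the user by recommending a related one. Costantini, Spyropoulos, Giannakas and Sermpezis showed that choosing the contents of one cache jointly with lists of at most $N$ recommendations is approximable within $1-1/e$. Their model ties a substitute's acceptance probability to its utility. We determine how much of this guarantee survives when acceptance and value are separate inputs and the user scans her list in a given order, for example by decreasing acceptance probability. Assuming the randomized Exponential Time Hypothesis, the best polynomial-time ratio for one cache is $\frac12+\Theta(N^{-1/3})$ as $N\to\infty$, and exactly $\frac12$ for unlimited lists. The hardness holds for a single user. The matching algorithm is unconditional and attains $\frac12-\varepsilon$ for every $N$, whereas greedy caching can drop to $1/N$. Under the same hypothesis, the best ratio for femto-caching networks also tends to $\frac12$.**

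## I. Introduction

In the *soft cache hits* framework [2], a user whose request misses the local cache is offered related contents that are stored there. Costantini et al. [1] added the constraint that only $N$ alternatives can be shown. They proved that the hit ratio remains submodular in the cached set after the recommendations are optimized. Greedy caching therefore has ratio $1-1/e$ for one cache and $1/2$ for a femto-caching network. The first constant is optimal unless P = NP, since their problem contains maximum coverage [3].

The question is then how far the guarantee extends. The model of [1] starts with two quantities: the probability $v_{kn}$ that content $n$ is accepted in place of $k$, and its utility $u_{kn}$. It then identifies them and counts all hits alike. However, the substitute most readily accepted need not be the most valuable one. A short clip may be accepted at once and yield little, while a full episode is accepted rarely and yields much more. If the clip is shown first, it diverts the user.

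In this paper we keep the two quantities apart and use the cascade model of browsing [4], with a given scanning order. Our contributions are the following:

- Under the randomized Exponential Time Hypothesis (rETH), no polynomial-time algorithm has ratio above $\frac12+10N^{-1/3}$. This holds for one user, one cache, and lists ranked by acceptance probability.
- For one cache, we give a randomized algorithm with ratio $\frac12-\varepsilon$ for every $N$, and $\frac12+\Omega(N^{-1/3})$ for large $N$. The exponent $1/3$ is therefore exact.
- We show that the greedy algorithm of [1] has ratio at most $1/N$ in this model.
- For femto-caching we obtain ratio $\frac12-0.95^N$, and $\frac12$ with unlimited lists.

The closest results concern stocking products and then customizing assortments under logit choice. That problem is NP-hard to approximate beyond $1-1/e$ [5]. Udwani [6] approximated it within $\frac12-\varepsilon$, and showed that $\frac12$ is optimal for the wider class of submodular-order functions given by a *value oracle*. El Housni and Hennebelle [7] obtained $\frac12$ with a limit on the displayed assortment. Our instances are explicit, our scanning order may vary with the request, and our bounds identify the dependence on the list length.

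Several ingredients come from earlier work. Letting one content mask many others is the idea of [6, Example 1]. Our reduction uses birthday repetition with an entropy analysis, in the spirit of the hardness proofs for densest subgraph [8], [9]. It also uses an entropic form of Turán's theorem, as in [10], and the second-moment argument of the leftover hash lemma [11]. The thinning rule in our rounding is familiar from prophet inequalities [12].

## II. Problem Setup

### A. Caching and Content Model

A cache stores a set $S$ of at most $C$ contents from a catalogue $\mathcal K$ of size $K$. Content $k$ is requested with probability $p_k$. When $n$ is offered in place of $k$, it is accepted with probability $v_{kn}\in[0,1]$, independently of other offers, and then yields value $u_{kn}\in[0,1]$. We write $w_{kn}=u_{kn}v_{kn}$. Networks of caches are treated in Section IV-B.

### B. Content Access Model

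Each request $k$ comes with an order $\prec_k$ on $\mathcal K$. The operator selects a list $T\subseteq S$ with $|T|\le N$. The user scans it in the order $\prec_k$ and takes the first content that she accepts. The expected value is

$$g_k(T)=\sum_{n\in T}w_{kn}\prod_{m\in T,\ m\prec_k n}(1-v_{km}).\tag{1}$$

Direct hits are included by placing $k$ first, with $u_{kk}=v_{kk}=1$. If all values equal 1, the order is irrelevant and (1) is the hit probability of [1].

An instance is *ranked by acceptance* if $v_{kn}$ is non-increasing along every $\prec_k$. Our lower bounds use only such instances. Our algorithms allow arbitrary orders.

### C. Complexity Assumption

The hypothesis rETH states that no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ (see [13] for the formulation in terms of clauses).

## III. Problem Formulation and Lower Bounds

### A. Joint Optimization for a Single Cache

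**Optimization Problem 1** (Single User, Single Cache)**.**

$$\underset{|S|\le C}{\text{maximize}}\quad F^*(S)=\sum_k p_kf_k^*(S),\qquad f_k^*(S)=\max_{T\subseteq S,\ |T|\le N}g_k(T).$$

We denote the optimum by OPT. Let $\rho(N)$ be the supremum of the ratios achievable in expectation by randomized polynomial-time algorithms, with $N=\infty$ meaning unlimited lists.

**Lemma 1.** *(a) Given $S$, optimal lists can be found in polynomial time. (b) The term of $n$ in (1) is at most $w_{kn}$, and does not decrease when other contents are deleted from $T$.*

*Proof.* Putting $n$ in front of a list of value $V$ gives value $w_{kn}+(1-v_{kn})V$. Dynamic programming over suffixes of $\prec_k$ and list lengths proves (a). Part (b) is immediate from (1). □

The primal decomposition of [1] can thus still be run: repeatedly cache the content that increases $F^*$ most. Its guarantee, however, is lost.

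**Proposition 1.** *For every $N\ge2$ and $\varepsilon>0$, there is an instance ranked by acceptance on which this greedy algorithm obtains at most $(1/N+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Let $C=2N$. Take $Q$ equally popular requested contents, split into two equal groups. One further content, the *anchor*, has acceptance 1 and value $\nu$ for every request. Each group also has $N$ substitutes of its own, with acceptance $\nu$ and value 1. All other off-diagonal acceptance probabilities are zero.

For large $Q$, greedy first caches the anchor. A single substitute then gains nothing, while a requested content gains $(1-\nu)/Q$. Greedy therefore ends with value at most $\nu+2N/Q$. Caching the $2N$ substitutes gives $1-(1-\nu)^N$. Let $Q\to\infty$ and then $\nu\to0$. □

### B. Hardness of Approximation for Problem 1

With an anchor in the cache, a request is worth roughly the larger of a fixed threshold and the total acceptance probability of its other cached substitutes. We set the threshold equal to the average of that total. If the substitutes can be concentrated on few requests, the operator collects both amounts. If they are necessarily spread evenly, it collects only one.

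We start from Dinur's quasi-linear PCP [14], followed by the textbook reduction to clique. Here $\omega(G)$ is the clique number of $G$.

**Lemma 2** ([14])**.** *There are a constant $\eta>0$ and a polynomial-time map from 3-SAT formulas with $m$ clauses to pairs $(G,R)$, where $m\le R\le m\operatorname{polylog}m$ and $G$ has at most $3R$ vertices. Satisfiable formulas give $\omega(G)\ge R$, and unsatisfiable ones give $\omega(G)\le(1-\eta)R$.*

Let $t=\lceil R^{3/4}\rceil$, and let $\mathcal X$ be the family of cliques of $G$ with $2t$ vertices. A *half* of $X\in\mathcal X$ is a subset of size $t$. Put

$$C_0=\binom R{2t},\qquad J=\binom Rt,\qquad D=\binom{2t}t.$$

An $R$-clique contains $C_0$ members of $\mathcal X$, and together they have only $J$ distinct halves. The next lemma says that, without such a clique, even a rough version of this concentration is impossible.

**Lemma 3.** *Fix $\delta\in(0,1)$, let $R$ be sufficiently large, and suppose $\omega(G)\le(1-\eta)R$. For every family $\mathcal H$ of at most $\delta^{-3}J$ vertex sets of size $t$, fewer than $\delta C_0$ cliques in $\mathcal X$ have at least a $\delta$ fraction of their halves in $\mathcal H$.*

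*Proof.* See Appendix A. □

**Theorem 1** (Lower Bound)**.** *Assume rETH. Then $\rho(N)\le\frac12+10N^{-1/3}$ for every $N$, and $\rho(\infty)\le\frac12$. Both bounds hold for instances ranked by acceptance.*

*Proof.* The first bound is trivial for $N<8000$. Fix $N\ge8000$ and let $\delta=2N^{-1/3}\le1/10$.

*Parameters.* For large $R$, choose negative powers of two $\alpha,\beta$ such that

$$\delta/2<J\alpha\le\delta,\qquad \delta^{-2}\le\mu:=C_0D\alpha\beta<2\delta^{-2}.$$

Then $\lambda:=\beta C_0D/J=\mu/(J\alpha)$ satisfies $\delta^{-3}\le\lambda<4\delta^{-3}=N/2$. Set $\nu=N^{-2}$.

A *seed* specifies a bit $h(Y)$ for each vertex set $Y$ of size $t$, and a bit $h'(X,Y)$ for each $X\in\mathcal X$ and half $Y$ of $X$. Under a uniform seed, the bits $h$ are pairwise independent with mean $\alpha$. The bits $h'$ are pairwise independent with mean $\beta$, and the two families are independent. Affine maps over a field of characteristic two give such a seed space of size $2^{O(t\log R)}$.

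Let $\mathcal P$ be a set of pairs $(X,Y)$, at most $d$ of which share any $Y$, and let $W_{\mathcal P}=\sum_{\mathcal P}h(Y)h'(X,Y)$. Terms with different $Y$ are uncorrelated. Distinct terms with the same $Y$ have covariance at most $\alpha\beta^2$. Hence

$$\mathbb EW_{\mathcal P}=\alpha\beta|\mathcal P|,\qquad \operatorname{Var}W_{\mathcal P}\le(1+\beta d)\,\mathbb EW_{\mathcal P}.\tag{2}$$

*Instance.* The capacity is $C=C_0+1$. The catalogue consists of an anchor, the members of $\mathcal X$, and $Q$ requested contents of popularity $1/Q$ each. Each requested content carries a seed. All seeds are used equally often, and often enough that $C/Q\le\delta\nu\mu$.

For a request $k$ with seed $(h,h')$, put $c_k(X)=\sum_Yh(Y)h'(X,Y)$, summed over the halves of $X$. For this request:

- the anchor has acceptance 1 and value $\nu\mu$;
- clique $X$ has acceptance $\nu\min\{c_k(X),N\}$ and value 1.

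All other off-diagonal acceptance probabilities are zero. Contents are ranked by acceptance, so the anchor precedes the cliques.

Given $S$, write $W=\sum_{X\in S\cap\mathcal X}c_k(X)$, a random variable over the request $k$. A list containing the anchor but not $k$ is worth $\nu\mu$. Therefore

$$f_k^*(S)\le\nu\max\{\mu,W\}\qquad\text{if }k\notin S.\tag{3}$$

Conversely, some list of at most $N$ cached cliques has acceptance probabilities summing to at least $y=\nu\min\{W,N\}\le\delta$. Its value is at least $1-e^{-y}$, so

$$f_k^*(S)\ge(1-\delta)\,\nu\min\{W,N\}.\tag{4}$$

*Satisfiable case.* Cache the anchor and all $2t$-subsets of an $R$-clique. Then $W=\sum_Yh(Y)W_Y$, summed over $J$ sets $Y$, where $W_Y=\sum_Xh'(X,Y)$ has mean $\lambda$ and variance at most $\lambda$. In particular, $\Pr[W>0]\le J\alpha\le\delta$.

Since $N\ge2\lambda$, we have $(W_Y-N)^+\le(W_Y-\lambda)^2/(4\lambda)$. Thus $\mathbb E\min\{W_Y,N\}\ge\lambda-\frac14\ge(1-\delta)\lambda$. Moreover,

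$$\min\{W,N\}\ge\sum_Yh(Y)\Big(1-\sum_{Y'\ne Y}h(Y')\Big)\min\{W_Y,N\},$$

because equality holds when at most one $h(Y)$ equals 1, and otherwise the right side is non-positive. Pairwise independence gives $\mathbb E\min\{W,N\}\ge(1-\delta)^2\mu$. Offering the anchor when $W=0$, and using (4) otherwise, we obtain

$$\mathrm{OPT}\ge\big[(1-\delta)+(1-\delta)^3\big]\nu\mu\ge(2-4\delta)\nu\mu.\tag{5}$$

*Unsatisfiable case.* Suppose first that $S$ contains at most $C_0$ cliques. Call $Y$ *heavy* if it is a half of more than $\delta^3C_0D/J$ of them. There are at most $\delta^{-3}J$ heavy sets. By Lemma 3, at most $2\delta C_0D$ pairs $(X,Y)$ with $X\in S$ have $Y$ heavy. These pairs contribute at most $2\delta\mu$ to $\mathbb EW$.

By (2), the contribution $W'$ of the remaining pairs has mean at most $\mu$ and variance at most $(1+\delta^3\lambda)\mu\le5\mu$. Hence

$$\mathbb E(W'-\mu)^+\le\tfrac12\sqrt{5\mu}\le2\delta\mu,$$

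and $\mathbb E\max\{\mu,W\}\le(1+4\delta)\mu$.

One additional clique adds $\mu/C_0\le\delta\mu$ to $\mathbb EW$. Direct hits add at most $C/Q\le\delta\nu\mu$ to the objective. By (3),

$$\mathrm{OPT}\le(1+6\delta)\nu\mu.\tag{6}$$

*Conclusion.* The ratio of (6) to (5) is at most $\frac12+5\delta=\frac12+10N^{-1/3}$. The instance is built in time $2^{O(t\log R)}=2^{o(m)}$, and $F^*$ can be evaluated exactly. A polynomial-time algorithm with a larger ratio, repeated a constant number of times, would thus contradict rETH.

Finally, (5) and (6) also hold with unlimited lists. Letting $N\to\infty$ in the construction gives $\rho(\infty)\le\frac12$. □

## IV. Matching Algorithms

### A. Rounding Algorithm for Problem 1

We use a linear program with caching variables $x_n\in[0,1]$, where $\sum_nx_n\le C$. Each request has its own further variables. We drop the index $k$ and number the contents $1,\dots,K$ in scanning order. For unlimited lists we take $N=K$.

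The variable $b_n\ge0$ represents the probability that the user reaches $n$ as the last entry of her list. The variable $a_n\ge0$ represents the probability that she reaches it as an earlier entry. Define

$$z_n=a_n+b_n,\qquad r_1=1,\qquad r_{n+1}=r_n-v_na_n-b_n,$$

and impose

$$r_{K+1}\ge0,\qquad z_n\le\min\{x_n,r_n\},\qquad\sum_{m\ge n}a_m\le(N-1)(r_n-b_n).\tag{7}$$

The program maximizes $\sum_kp_kZ_k$, where the share of a request is $Z=\sum_nw_nz_n$.

For an actual non-empty list, $r_n$ is the probability that the user is still scanning at position $n$. The constraints then hold and $Z$ equals (1). An empty list corresponds to $a=b=0$. The optimum of the program is therefore at least OPT.

Put $\sigma_n=1-\sum_{m<n}v_mz_m$, so that $\sigma_n\ge r_n\ge0$. Since $\sum_{m\ge n}b_m\le r_n$, we get

$$z_n\le\sigma_n,\qquad\sum_{m\ge n}v_mz_m\le\sigma_n,\qquad\sum_{m\ge n}z_m\le N\sigma_n.\tag{8}$$

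**Algorithm 1** Joint Caching and Recommendation by Rounding

1. If $C\le\varepsilon^{-2}$, find the best cache by enumeration and go to step 5.
2. Solve the linear program.
3. Put each content $n$ in $\hat S$ independently with probability $x_n$.
4. If $|\hat S|\le C$, cache $\hat S$. Otherwise cache a uniformly random $C$-subset of it.
5. Choose the lists by Lemma 1(a).

Two lemmas compare the value of a request with its share $Z$. The first shows that the limit on list length costs nothing relative to the classical prophet constant.

**Lemma 4.** *For every $N\ge1$, $\ \mathbb Ef^*(\hat S)\ge Z/2$.*

*Proof.* See Appendix B. □

The second shows that short lists force a gain. A ratio close to $\frac12$ would require much of the value to come from contents that the fractional solution seldom reaches. Few such contents are sampled, so their total value fluctuates. The recommender sees the cache and profits from this fluctuation.

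**Lemma 5.** *For every $N\ge1$, $\ \mathbb Ef^*(\hat S)\ge\big(\frac12+\frac1{400}N^{-1/3}-2N^{-1/2}\big)Z$.*

*Proof.* See Appendix C. □

**Theorem 2** (Approximation Guarantee)**.** *For fixed $\varepsilon>0$, Algorithm 1 runs in polynomial time and has expected value at least $(\gamma_N-\varepsilon)\,\mathrm{OPT}$, where*

$$\gamma_N=\tfrac12+\max\big\{0,\ \tfrac1{400}N^{-1/3}-2N^{-1/2}\big\}.$$

*Proof.* Assume $C>\varepsilon^{-2}$. Lemmas 4 and 5 give $\mathbb EF^*(\hat S)\ge\gamma_N\mathrm{OPT}$. Let $S$ be the cached set. If $|\hat S|>C$, Lemma 1(b) gives $F^*(\hat S)\le(|\hat S|/C)\,\mathbb E[F^*(S)\mid\hat S]$. Since $F^*(S)\le\mathrm{OPT}$, step 4 loses at most

$$\mathrm{OPT}\cdot\mathbb E(|\hat S|-C)^+/C\le\mathrm{OPT}/(2\sqrt C)\le\varepsilon\,\mathrm{OPT}.\qquad\square$$

**Corollary 3.** *Assuming rETH, $\rho(N)=\frac12+\Theta(N^{-1/3})$ as $N\to\infty$, and $\rho(\infty)=\frac12$.*

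### B. Joint Optimization: Multi-User Multi-Cache

As in [1], let $q_{im}\in\{0,1\}$ indicate whether user $i$ can reach cache $m$. Popularities, acceptance probabilities, values and orders may all depend on the user.

**Optimization Problem 2** (Femto-Caching)**.** *Choose sets $S_m$ with $|S_m|\le C$ to maximize*

$$\sum_i\sum_kp_k^i\,f_{ki}^*\Big(\bigcup_{m:\,q_{im}=1}S_m\Big).$$

**Theorem 4.** *For every $C$, Problem 2 has a randomized polynomial-time algorithm with expected ratio $\frac12-0.95^N$, and ratio $\frac12$ for unlimited lists. Assuming rETH, the best ratio over instances of arbitrary capacity tends to $\frac12$ as $N\to\infty$, and equals $\frac12$ for unlimited lists.*

*Proof.* The hardness is inherited from Theorem 1. The algorithm is in Appendix D. □

## V. Conclusion

The $1-1/e$ guarantee of [1] does not survive the separation of acceptance from value when the scanning order is given. Under rETH, the single-cache threshold becomes $\frac12+\Theta(N^{-1/3})$, and greedy caching does not attain it. Our constants are not optimized: $\gamma_N$ exceeds $\frac12$ only for very large $N$, and we do not determine $\rho(N)$ for short lists. Our lower bound also does not cover an operator that can freely reorder its lists.

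## Appendix A: Proof of Lemma 3

Let $\mathcal S$ be the family of cliques in question, and suppose $|\mathcal S|\ge\delta C_0$. Choose $X\in\mathcal S$ uniformly and list its vertices in uniformly random order as $(y,y')=(y_1,\dots,y_t,y'_1,\dots,y'_t)$. We bound the mutual information $I(y;y')$ from both sides. Entropies are in nats, $(R)_j$ is the falling factorial, and implied constants may depend on $\delta$.

*Lower bound.* By the chain rule,

$$I(y;y')=\sum_{i,j\le t}I(y_i;y'_j\mid y_{<i},y'_{<j}).$$

Under any value of the conditioning, $y_i$ and $y'_j$ have the same law and are always adjacent. By the Motzkin–Straus theorem [15], two *independent* vertices with the same law are adjacent with probability at most $1-1/\omega(G)$. The data processing inequality, applied to the adjacency event, shows that each term is at least $-\ln(1-1/\omega(G))\ge1/\omega(G)$. Thus

$$I(y;y')\ge\frac{t^2}{(1-\eta)R}.\tag{9}$$

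*Upper bound.* Let $Y=\{y_1,\dots,y_t\}$ and $d=\min_{Y'\in\mathcal H}|Y\setminus Y'|$. Fix $X$ and expose $y_1,\dots,y_t$ in turn. Exchanging two possible values of $y_i$ couples the completions so that the sets $Y$ differ by at most one swap. The Doob martingale of $d$ therefore has increments bounded by 1, and $\operatorname{Var}(d\mid X)\le t$. Since $\Pr[d=0\mid X]\ge\delta$, it follows that $\mathbb E[d\mid X]\le\sqrt{t/\delta}$.

The set $Y$ is determined by a nearest member of $\mathcal H$, the number $d$, and $2d$ vertices. Hence

$$H(Y)\le\ln|\mathcal H|+\ln(t+1)+2\,\mathbb E[d]\ln(3R)\le\ln J+O(\sqrt t\log R).$$

Consequently $H(y)=H(y')=H(Y)+\ln t!\le\ln(R)_t+O(\sqrt t\log R)$. Also $H(y,y')=\ln\big(|\mathcal S|\,(2t)!\big)\ge\ln(R)_{2t}+\ln\delta$. Therefore

$$I(y;y')\le\sum_{j=0}^{t-1}\ln\frac{R-j}{R-t-j}+O(\sqrt t\log R)\le\frac{t^2}{R-2t}+O(\sqrt t\log R).\tag{10}$$

The main terms of (9) and (10) differ by $\Omega(\eta R^{1/2})$, while the error term is $O(R^{3/8}\log R)$. This is a contradiction for large $R$. □

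## Appendix B: Proof of Lemma 4

We give each content two independent coins $A_n,B_n\in\{0,1\}$. The first allows it anywhere in a list, and the second allows it only in the last place. Put

$$L_n=\sum_{m>n}A_m+\max_{m>n}B_m,\qquad s_n=\Pr[L_n<N],$$

with $L_K=0$. For $n=K,\dots,1$, define the means of $A_n$ and $B_n$ by

$$\alpha_n=\frac{a_n}{s_n(1+r_n-b_n)},\qquad\beta_n=\frac{b_n}{1+r_n}.$$

*The coins are well defined.* We prove $s_n\ge1/(1+r_{n+1})$ by backward induction. Since $r_{n+1}\le r_n-b_n$, this gives $\alpha_n\le a_n$.

Write $r=r_{n+1}$ and $\pi_0=r/(1+r)$. First,

$$\Pr\Big[\max_{m>n}B_m=0\Big]\ge\prod_{m>n}\frac{1+r_{m+1}}{1+r_m}\ge1-\pi_0.$$

Reveal the coins from the back, $A_m$ before $B_m$. The coin $A_m$ increases the count truncated at $N$ with probability $\alpha_ms_m$. All the $B$ coins together increase it at most once. Hence

$$\mathbb E\min\{L_n,N\}\le\sum_{m>n}\frac{a_m}{1+r_m-b_m}+\pi_0.$$

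For $N=1$ the sum vanishes by (7). Otherwise let $\tau_m=\sum_{j\ge m}a_j/(N-1)$, so that $\tau_m\le r_m-b_m$. The $m$th term is at most

$$(N-1)\frac{\tau_m-\tau_{m+1}}{1+\tau_m}\le(N-1)\ln\frac{1+\tau_m}{1+\tau_{m+1}}.$$

The sum is thus at most $(N-1)\ln(1+r)$. For $r\le1$ we have $\ln(1+r)\le r/\sqrt{1+r}\le\sqrt{\pi_0}$, so

$$\mathbb E\min\{L_n,N\}\le(N-1)\sqrt{\pi_0}+\pi_0.\tag{11}$$

Now let $\pi=\Pr[L_n\ge N]$. The variable $L_n$ is a sum of independent Bernoulli variables. Stopping at the $j$th success shows that $\pi\le\Pr[L_n\ge j]\Pr[L_n\ge N-j]$. Pairing $j$ with $N-j$ and applying the AM–GM inequality,

$$\mathbb E\min\{L_n,N\}=\sum_{j=1}^N\Pr[L_n\ge j]\ge(N-1)\sqrt\pi+\pi.$$

Comparison with (11) gives $\pi\le\pi_0$, which completes the induction.

*The value.* Since $\alpha_n+\beta_n\le x_n$, we can couple the coins with $\hat S$ so that every content with a successful coin lies in $\hat S$. Let $V_n$ be the best value of a list of at most $N$ contents from $\{n,\dots,K\}$ that the coins allow, and let $\Phi_n=\mathbb EV_n$.

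Every list allowed within $\{n+1,\dots,K\}$ has at most $L_n$ entries. We may offer $n$ alone if $B_n=1$. We may put it in front of the best later list if $A_n=1$ and $L_n<N$. Therefore

$$V_n\ge V_{n+1}+B_n(w_n-V_{n+1})+(1-B_n)A_n\mathbf 1[L_n<N](w_n-v_nV_{n+1}).$$

Both $V_{n+1}$ and $L_n$ are non-decreasing in the later coins. By Harris's inequality [16], non-decreasing functions of independent variables are non-negatively correlated, so $\mathbb E\big[V_{n+1}\mathbf 1[L_n<N]\big]\le s_n\Phi_{n+1}$. Since $(1-\beta_n)\alpha_ns_n=a_n/(1+r_n)$, taking expectations gives

$$(1+r_n)\Phi_n\ge w_nz_n+(1+r_{n+1})\Phi_{n+1}.$$

Summing over $n$ yields $2\Phi_1\ge Z$. □

## Appendix C: Proof of Lemma 5

Assume $Z>0$. Mark the contents independently, with indicators $\xi_n$ of mean $z_n$, coupled so that marked contents lie in $\hat S$. We ignore the length limit until the last step. The best value of a marked list within $\{n,\dots,K\}$ then satisfies

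$$V_n=V_{n+1}+\xi_nv_n(u_n-V_{n+1})^+,\qquad V_{K+1}=0.\tag{12}$$

Write $\Phi_n=\mathbb EV_n$, $\Phi=\Phi_1$ and $h_n=v_nz_n=\sigma_n-\sigma_{n+1}$. Define

$$\Delta_n=\Phi_n-\Phi_{n+1}=h_n\mathbb E(u_n-V_{n+1})^+,\qquad\kappa_n=h_n\mathbb E(V_{n+1}-u_n)^+.$$

*An exact expression for the gain.* Since $\Delta_n=w_nz_n-h_n\Phi_{n+1}+\kappa_n$,

$$(1+\sigma_n)\Phi_n-(1+\sigma_{n+1})\Phi_{n+1}=w_nz_n+\sigma_n\Delta_n+\kappa_n.$$

Summing over $n$ gives

$$2\Phi=Z+\theta\Phi,\qquad\text{where}\quad\theta\Phi:=\sum_n(\sigma_n\Delta_n+\kappa_n).\tag{13}$$

Here $\theta>0$, because $\Delta_n>0$ implies $\sigma_n\ge z_n>0$. Also $\Phi\ge(\frac12+\frac\theta4)Z$. We show that $\theta\ge N^{-1/3}/100$, and may assume $\theta<1/8$.

By (13), $\sigma_{K+1}\le\theta$. Let $j$ be the first index with $\sigma_j\le2\theta$. Again by (13), $\sum_{n<j}\Delta_n\le\Phi/2$, so $\Phi_j\ge\Phi/2$. A prime will denote the result of resampling the marks of contents $j,\dots,K$ independently.

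*The tail value fluctuates little.* As a function of $V_{m+1}$, the right side of (12) at index $m$ has slope at least $1-\xi_mv_m$. For $n<j$, the triangle inequality and independence therefore give

$$\begin{aligned}2\,\mathbb E|u_n-V_{n+1}|&\ge\mathbb E|V_{n+1}-V'_{n+1}|\\&\ge\prod_{n<m<j}(1-h_m)\ \mathbb E|V_j-V'_j|\ \ge\ (1-\sigma_{n+1})\,\mathbb E|V_j-V'_j|.\end{aligned}$$

By (13), $\theta\Phi\ge\sum_{n<j}\sigma_nh_n\mathbb E|u_n-V_{n+1}|$. Moreover,

$$\sum_{n<j}h_n\sigma_n(1-\sigma_{n+1})\ge\int_{1/4}^1y(1-y)\,dy\ge\frac18.$$

Together these give $\mathbb E|V_j-V'_j|\le16\,\theta\Phi$.

Let $U=\sum_{n\ge j}w_n\xi_n$, so that $V_j\le U$. Listing all marked contents of the tail and using (8) gives $\Phi_j\ge(1-2\theta)\mathbb EU$. Hence $\mathbb E(U-V_j)\le2\theta\,\mathbb EU$. Since $\mathbb EU\ge\Phi_j\ge\Phi/2$,

$$\mathbb E|U-U'|\le16\,\theta\Phi+4\theta\,\mathbb EU\le36\,\theta\,\mathbb EU.\tag{14}$$

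*The tail value must fluctuate.* For $n\ge j$, let $\chi_n=\mathbf 1[\xi_n\ne\xi'_n]$. By (8), $z_n\le1/4$, so $z_n\le\mathbb E\chi_n\le2z_n$. Also by (8), $\sum_{n\ge j}\mathbb E\chi_n\le4N\theta$.

Given the $\chi_n$, the difference $U-U'$ is the sum of the numbers $w_n\chi_n$ with independent uniform signs. Khintchine's inequality [17] bounds the expected absolute value of such a sum below by $1/\sqrt2$ times the Euclidean norm of its coefficients. Applying Cauchy–Schwarz and then Jensen's inequality,

$$\mathbb E|U-U'|\ge\frac1{\sqrt2}\sum_{n\ge j}w_n\,\mathbb E\chi_n\ \mathbb E\Big[\Big(1+\sum_{m\ge j,\,m\ne n}\chi_m\Big)^{-1/2}\Big]\ge\frac{\mathbb EU}{\sqrt{2(1+4N\theta)}}.$$

Combining this with (14) gives $2592\,\theta^2(1+4N\theta)\ge1$, which forces $\theta\ge N^{-1/3}/100$.

*Restoring the length limit.* Let $\ell$ be the number of marked contents. If $\ell>N$, keep a uniformly random $N$ of them. By (8), the number of marks other than $\xi_n$ has mean and variance at most $N$. Thus $\mathbb E[(\ell-N)^+\mid\xi_n=1]\le1+\sqrt N/2$. By Lemma 1(b), the expected loss is at most

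$$\sum_nw_nz_n\,\frac{1+\sqrt N/2}{N}\le\frac{2Z}{\sqrt N}.$$

Subtracting this from $\Phi\ge(\frac12+\frac1{400}N^{-1/3})Z$ proves the lemma. □

## Appendix D: Proof of Theorem 4

Use variables $x_{nm}\ge0$ with $\sum_nx_{nm}\le C$. For each request of user $i$, impose (7) with $\sum_mq_{im}x_{nm}$ in place of $x_n$. Each of the $C$ places in cache $m$ independently receives content $n$ with probability $x_{nm}/C$.

Fix a user and a request. By (8), content $n$ is available with probability at least

$$1-e^{-z_n}\ge\frac{z_n}{1+z_n}\ge\frac{z_n}{1+\sigma_n}=:\pi_n.$$

Thin the available contents independently to obtain marks $\xi_n$ of mean $\pi_n$. As in any balls-and-bins experiment, these marks are negatively associated [18]. This means that non-decreasing functions of disjoint sets of marks are non-positively correlated, and it implies the Chernoff bound.

Define $V_n$ by (12), and let $\Phi_n=\mathbb EV_n$. Then $V_n\ge V_{n+1}+\xi_n(w_n-v_nV_{n+1})$, and $\mathbb E[\xi_nV_{n+1}]\le\pi_n\Phi_{n+1}$. Consequently

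$$(1+\sigma_n)\Phi_n\ge w_nz_n+(1+\sigma_{n+1})\Phi_{n+1}.$$

Hence $\Phi_1\ge Z/2$, which settles the case of unlimited lists.

For finite $N$, let $\ell$ count the marks, and put $\tau_n=\sum_{m\ge n}z_m/N\le\sigma_n$. Then

$$\mathbb E\ell\le N\sum_n\frac{\tau_n-\tau_{n+1}}{1+\tau_n}\le N\ln2.$$

The Chernoff bound gives $\Pr[\ell\ge N]\le\big(\tfrac e2\ln2\big)^N\le0.95^N$. Discarding the list whenever $\ell>N$ loses at most

$$\sum_nw_n\Pr[\xi_n=1,\ \ell-\xi_n\ge N]\le\sum_nw_n\pi_n\Pr[\ell\ge N]\le0.95^NZ.$$

Summing over users and requests completes the proof. □
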